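# Approximating SpanTL in Randomized Logarithmic Parallel Time, with an Application to Uniform Operational Consistent Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform operational consistent query answering (CQA) scores a candidate answer by the fraction of the repairs of an inconsistent database that entail it. For primary keys and self-join-free conjunctive queries of bounded generalized hypertreewidth, this fraction can be approximated in polynomial time in combined complexity, because its numerator belongs to the counting class $\mathsf{SpanTL}$. The decision problems underlying this class can be solved in logarithmic parallel time, but the known approximation schemes come only with sequential bounds.

We show that logarithmic parallel time also suffices for approximate counting and sampling. Here, parallel time is the depth of polynomial-size randomized circuits with unbounded fan-in. Our central result concerns context-free grammars in Chomsky normal form, of arbitrary ambiguity. Given $n$ in unary, time $O(\log(n/\epsilon))$ suffices to estimate the number of distinct words of length $n$ within relative error $\epsilon$, and to sample one within total variation distance $\epsilon$ of uniform. Logarithmic time follows for every function in $\mathsf{SpanTL}$, with outputs counted as ordered trees. For the above keys and queries, we approximate the fraction of repairs in time $O(\log(\|Q\|/\epsilon))$, which depends on the query $Q$ but not on the database. For fixed $\epsilon$, these worst-case bounds are unconditionally optimal up to a doubly logarithmic factor.

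## 1 Introduction

A database that violates its constraints can be repaired in many ways, and consistent query answering (CQA) asks what a query returns across these repairs [5]. In the operational framework of Calautti, Libkin and Pieris [9], a repair is what remains after conflicts have been resolved step by step. Its uniform version [10] gives all repairs the same weight and reports the fraction of them that entail a candidate answer.

**Example 1.1.** A parcel travels along $q$ legs, and $\mathrm{Leg}_i(x,y)$ says that leg $i$ takes it from depot $x$ to depot $y$. The first attribute is a key. Suppose that the $i$-th relation consists of $\mathrm{Leg}_i(a,a)$ and $\mathrm{Leg}_i(a,b)$. A repair keeps one of these two facts or neither, so the query
$$\mathrm{Leg}_1(a,x_1),\ \mathrm{Leg}_2(x_1,x_2),\ \ldots,\ \mathrm{Leg}_q(x_{q-1},a)$$
holds in a $3^{-q}$ fraction of the repairs. On any one repair, we can evaluate it in $\lceil\log q\rceil$ rounds by joining neighboring relations in pairs. However, if we test random repairs in parallel, we need exponentially many processors to see it succeed once. ∎

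Calautti, Livshits, Pieris and Schneider [11] gave a fully polynomial-time randomized approximation scheme (FPRAS) for this fraction in combined complexity. It applies to primary keys and self-join-free conjunctive queries of bounded generalized hypertreewidth; see [8] for the analogous result on probabilistic databases. They obtained it by introducing the class $\mathsf{SpanTL}$, whose functions count the distinct outputs of certain alternating logspace machines. This class extends $\mathsf{SpanL}$ [3, 6], and its functions inherit an FPRAS from tree automata [7].

Deciding whether a function in $\mathsf{SpanTL}$ is nonzero lies in $\mathsf{LOGCFL}$, and so takes logarithmic parallel time [25, 28]. This parallelizability is a main attraction of queries of bounded hypertreewidth [17]. Exact counting, in contrast, is $\sharp\mathrm{P}$-hard. An FPRAS does not tell us whether the approximate problem retains the parallelism of the decision problem or is inherently sequential. We show that it retains it.

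### 1.1 Our Contributions

Our algorithms are randomized and use polynomial work. Their time is measured as circuit depth with unbounded fan-in or, equivalently, on a concurrent-read concurrent-write (CRCW) PRAM. In each of the following cases, we both approximate within relative error $\epsilon$ and sample within total variation distance $\epsilon$.

1. For the words of length $n$ (in unary) of a context-free grammar in Chomsky normal form, the time is $O(\log(n/\epsilon))$, whatever the size of the grammar (Theorem 3.3).
2. For every function in $\mathsf{SpanTL}$, with outputs counted as ordered trees, the time on input $w$ is $O(\log(|w|/\epsilon))$. The bound on universal branching in the definition of the class is not needed (Theorem 5.1).
3. For uniform operational CQA with primary keys and a self-join-free query $Q$ of bounded generalized hypertreewidth, the time is $O(\log(\|Q\|/\epsilon))$, whatever the size of the database (Theorem 3.2).

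For fixed $\epsilon$, none of these worst-case bounds can be improved by more than a doubly logarithmic factor (Theorem 3.1 and Appendix A). We are not aware of an earlier polylogarithmic bound for any of these problems, even for counting the words accepted by a nondeterministic finite automaton.

Our starting point is the sequential work on grammars. Gore et al. [16] used depth reduction [27] to obtain a quasi-polynomial scheme. Meel and de Colnet [24] obtained an FPRAS, which has since been simplified and accelerated [29, 30]. From this line of work we take the bottom-up reuse of samples, the use of canonical derivations in the manner of Karp, Luby and Madras [23], and the analysis of variance through the parts that two derivations share.

Depth reduction leaves logarithmically many levels, and it is natural to process each level in parallel. However, each level must parse its new samples to detect duplicates, and must count them to decide how many to keep. Neither parsing nor exact counting is possible in constant time. Calling a logarithmic-time parser at every level would already cost $\Theta(\log^2 n)$.

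We remove both costs. To avoid parsing, we maintain derivability information for all *pairs* of stored words, including pairs that will never occur together. This information can be updated under concatenation in constant time. It adapts the auxiliary relations that Gelade, Marquardt and Schwentick [15] use to maintain context-free membership under changes to one word. To avoid counting, we use a variant of the priority sampling of Duffield, Lund and Thorup [13], with geometric priorities and random buckets as in [14]. It needs only comparisons and additions of exponents, and we show that its adaptive thresholds keep the overall variance small.

Parallel approximate counting has also been studied for Gibbs distributions; see [18]. Closer to our setting, Cheng, Huang and Wu [12] deterministically approximate $\sharp\mathsf{SAC}^1$ functions in logarithmic depth. For grammars, these functions count parse trees, whereas we count distinct words. Finally, our samplers do not come from the usual reduction of sampling to counting [22]. That reduction is sequential, and black-box reductions of this kind need polynomially many rounds [4].

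## 2 Preliminaries

We write $[n]=\{1,\ldots,n\}$, and $\|o\|$ for the size of the encoding of $o$. Logarithms are to base two, and $0<\epsilon\le 1/2$.

**Databases and Keys.** A database $D$ is a finite set of facts. A set $\Sigma$ of *primary keys* assigns at most one key, which is a set of positions, to each relation name. Two facts are in the same *block* if they have the same relation name and agree on its key. In a relation without a key, each fact forms its own block. A database is *consistent* if all its blocks are singletons.

**Conjunctive Queries.** A conjunctive query (CQ) $Q(\bar x)$ is a conjunction of atoms with answer variables $\bar x$. We write $\bar c\in Q(D)$ if some homomorphism from $Q$ to $D$ sends $\bar x$ to $\bar c$. The class $\mathsf{SJF}$ consists of the *self-join-free* CQs, in which no relation name is repeated.

A *generalized hypertree decomposition* of $Q$ is a tree in which each node has a *bag* of non-answer variables and a *cover*, which is a set of atoms. The non-answer variables of each atom must lie in one bag. The bags containing a given variable must form a subtree. Each variable of a bag must occur in its cover. The class $\mathsf{GHW}_k$ consists of the CQs that have a decomposition with covers of size at most $k$.

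**Grammars.** A context-free grammar $G$ with alphabet $\Gamma$ and start symbol $S$ is in *Chomsky normal form* if its rules have the form $A\to BC$ or $A\to a$. We write $\Rightarrow^*$ for derivability, and $L_n(G)$ for the set of generated words of length $n$. A *factor* of a word is a contiguous, possibly empty, part of it.

**Parallel Algorithms.** A *parallel algorithm* is a logspace-uniform family of Boolean circuits, with NOT gates and unbounded fan-in AND and OR gates, that also receive independent fair random bits. The circuit depends on the size parameters of the input and on $\lceil 1/\epsilon\rceil$. Its *time* is its depth and its *work* is its size. Up to a constant factor in time and a polynomial in work, this is the randomized CRCW PRAM [26]. Databases are given as tables with fixed-width fields, and grammars as bit tables of their rules. Estimates are returned in the form $s\cdot 2^e$, with $s$ and $e$ in binary.

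In constant time and polynomial work, one can add or compare two numbers, read an addressed entry of a table, and evaluate a fixed number of quantifiers over polynomial ranges. Logspace computations with a $\mathsf{LOGCFL}$ oracle take logarithmic time and polynomial work. Moreover, $\mathsf{LOGCFL}$ consists of the languages accepted by alternating logspace machines with computation trees of polynomial size [25, 28].

An *$\epsilon$-approximation* of a number $v$ is a random value that lies in $[(1-\epsilon)v,(1+\epsilon)v]$ with probability at least $3/4$. Taking the median of independent runs reduces the failure probability to $\delta$ in additional time $O(\log\log(1/\delta))$. An *$\epsilon$-sample* from a nonempty finite set is a random output, possibly a failure symbol, whose distribution is within total variation distance $\epsilon$ of the uniform distribution on that set.

## 3 Uniform Operational CQA

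We use the definitions of [9, 10], specialized to primary keys.

**Operational Repairs.** An operation chooses two distinct facts of one block and deletes one or both of them. An *operational repair* of $D$ is a consistent database reachable from $D$ by such operations, and $\mathsf{ORep}(D,\Sigma)$ is the set of these repairs. Equivalently, an operational repair keeps every singleton block and at most one fact of every other block. A uniformly random repair therefore treats the blocks independently.

**Relative Frequency.** The *repair relative frequency* of a tuple $\bar c$ is
$$\mathsf{RF}(D,\Sigma,Q,\bar c)=\frac{|\{D'\in\mathsf{ORep}(D,\Sigma)\mid \bar c\in Q(D')\}|}{|\mathsf{ORep}(D,\Sigma)|}.$$

### 3.1 Problem of Interest

For a class $\mathsf Q$ of CQs, we consider the following problem.

> **PROBLEM:** $\mathsf{OCQA}[\mathsf Q]$
>
> **INPUT:** A database $D$, primary keys $\Sigma$, a query $Q(\bar x)\in\mathsf Q$, and a tuple $\bar c$.
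>
> **OUTPUT:** $\mathsf{RF}(D,\Sigma,Q,\bar c)$.

The circuit lower bound for parity limits how fast this problem can be approximated.

**Theorem 3.1.** *A parallel algorithm with polynomial work that computes $1/2$-approximations for $\mathsf{OCQA}[\mathsf{SJF}\cap\mathsf{GHW}_1]$ needs time $\Omega(\log\|Q\|/\log\log\|Q\|)$ in the worst case.*

We nearly match this bound, with no dependence on the database.

**Theorem 3.2.** *For every fixed $k>0$, there is a parallel algorithm that computes an $\epsilon$-approximation for $\mathsf{OCQA}[\mathsf{SJF}\cap\mathsf{GHW}_k]$ in time $O(\log(\|Q\|/\epsilon))$, with work polynomial in the input size and $1/\epsilon$. Within the same bounds, one can draw an $\epsilon$-sample from the operational repairs that entail $\bar c$, provided that there is such a repair.*

### 3.2 Plan of Attack

We reduce both this problem and the functions of $\mathsf{SpanTL}$ to counting words.

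> **PROBLEM:** $\sharp\mathsf{CFG}$
>
> **INPUT:** A grammar $G$ in Chomsky normal form, and $n\ge1$ in unary.
>
> **OUTPUT:** $|L_n(G)|$.

The following is our central result.

**Theorem 3.3.** *There is a parallel algorithm that, given a grammar $G$ in Chomsky normal form and $n\ge1$, computes an $\epsilon$-approximation of $|L_n(G)|$ in time $O(\log(n/\epsilon))$, with work polynomial in $\|G\|$, $n$ and $1/\epsilon$. Within the same bounds, one can draw an $\epsilon$-sample from $L_n(G)$, provided that it is nonempty.*

Section 4 presents the algorithm, and Section 5 presents the two reductions. The proofs are in the appendices.

## 4 Counting Words in Parallel

Fix $G$ and $n$. We first describe $L_n(G)$ by $O(\log n)$ levels of unions and products. We then give the two tools that let us process a level in constant time.

### 4.1 Gates and Splits

An *interval* is a possibly empty set of consecutive positions of $[n]$. We write $I=I_1\cdots I_r$ for a partition of $I$ into intervals from left to right. If $x$ assigns letters to positions, then $x[I]$ is the word that it spells on $I$.

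**Definition 4.1 (Gate).** A *tree gate* is a pair $g=(A,I)$, where $A$ is a nonterminal and $I$ a nonempty interval. Its *scope* is $I$, and
$$L(g)=\{x\in\Gamma^I\mid A\Rightarrow^*x[I]\}.$$
A *context gate* is a tuple $g=(A,B,I,J)$, where $A,B$ are nonterminals, the interval $I$ lies to the left of the interval $J$, and $I\cup J\neq\emptyset$. Its scope is $I\cup J$, and
$$L(g)=\{x\in\Gamma^{I\cup J}\mid A\Rightarrow^*x[I]\,B\,x[J]\}.$$
If the scope has size $s$, the *rank* is $2\lceil\log s\rceil$ for a tree gate, and $2\lceil\log s\rceil+1$ for a context gate. A *leaf* is a tree gate with $s=1$. ∎

There are polynomially many gates, and $L(S,[n])$ is $L_n(G)$.

**Splits.** A split of a non-leaf gate with scope of size $s$ is a set of at most three gates, built from a rule $C\to XY$ as follows.

- For a tree gate $(A,I)$ and $I=I_1I_2I_3I_4$, the set $\{(A,C,I_1,I_4),(X,I_2),(Y,I_3)\}$ is a split if all three scopes have size at most $s/2$.
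- For a context gate $(A,B,I,J)$, each of the following sets is a split if its two context gates have scopes of size at most $s/2$:
$$\{(A,C,I_1,J_2),\,(X,I_2),\,(Y,B,I_3,J_1)\},\quad\text{where } I=I_1I_2I_3,\ J=J_1J_2,$$
$$\{(A,C,I_1,J_3),\,(X,B,I_2,J_1),\,(Y,J_2)\},\quad\text{where } I=I_1I_2,\ J=J_1J_2J_3.$$

An expression $(A',B',\emptyset,\emptyset)$ is allowed in these sets only if $A'=B'$, and it is then omitted. The scopes of the members of a split $\sigma$ partition the scope of the gate. Let $L(\sigma)$ be the set of assignments whose restriction to the scope of each $h\in\sigma$ lies in $L(h)$.

**Lemma 4.2.** *For every non-leaf gate $g$, the set $L(g)$ is the union of the sets $L(\sigma)$ over the polynomially many splits $\sigma$ of $g$. The members of these splits have smaller rank than $g$.*

Fix an order on the splits of each gate. The *canonical split* of $x\in L(g)$ is the first split $\sigma$ of $g$ with $x\in L(\sigma)$.

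### 4.2 Compression without Counting

A *weighted set* is a function $\mu$ with finite support whose nonzero values are powers of two. Its total weight is $Z(\mu)=\sum_x\mu(x)$.

For a power of two $K$, the operation $\mathsf{Compress}_K$ turns $\mu$ into a weighted set $\omega$ as follows.

1. Each $x$ in the support independently chooses a uniform bucket in $[K]$ and an integer $\gamma_x\ge0$ with $\Pr(\gamma_x\ge j)=2^{-j}$. Its *priority* is $\pi_x=\mu(x)2^{\gamma_x}$.
2. The *threshold* $\tau$ of a bucket is its third largest priority, counted with multiplicity. It is $0$ if the bucket has fewer than three elements.
3. If $\pi_x$ exceeds the threshold $\tau$ of its bucket, then $\omega(x)=\max\{\mu(x),2\tau\}$. Otherwise, $\omega(x)=0$.

At most two elements survive in each bucket, so $\omega$ fits into $2K$ fixed slots. The operation never computes $Z(\mu)$, but its variance is controlled by it.

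**Lemma 4.3.** *Let $\omega=\mathsf{Compress}_K(\mu)$. For all distinct $x$ and $y$,*
$$\mathbb E[\omega(x)]=\mu(x),\qquad \mathbb E[\omega(x)\omega(y)]=\mu(x)\mu(y),\qquad \mathbb E[\omega(x)^2]\le\mu(x)^2+\frac3K\,\mu(x)Z(\mu).$$

### 4.3 Membership without Parsing

A sample assembled from one split may also belong to another split that cuts it at unrelated positions. To recognize this, it is not enough to know which nonterminals derive the factors of each piece. We also record how the factors of two pieces fit around a nonterminal.

For lists of words $\mathcal S$ and $\mathcal S'$, the table $\mathsf{Tab}(\mathcal S,\mathcal S')$ records whether $A\Rightarrow^*uBv$. It has an entry for all nonterminals $A,B$, every factor $u$ of a word of $\mathcal S$, and every factor $v$ of a word of $\mathcal S'$. Factors are addressed by a list index and two endpoints. Let $\mathcal S^r$ be the list of all concatenations of $r$ words of $\mathcal S$.

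**Lemma 4.4.** *Suppose that we are given $G$, a list $\mathcal S$ containing the empty word, and $\mathsf{Tab}(\mathcal S,\mathcal S)$. In constant time and polynomial work, we can*

1. *decide whether $A\Rightarrow^*u$, for every nonterminal $A$ and every factor $u$ of a word of $\mathcal S$, and*
2. *compute $\mathsf{Tab}(\mathcal S^2,\mathcal S^2)$.*

Repeated use of this lemma alone would square the length of the list at every step. Compression prevents this, since after each level we keep only the entries for the words that survive.

### 4.4 The Procedure

For each gate $g$, Algorithm 1 builds a weighted subset $\mu_g$ of $L(g)$ and stores its compression $\omega_g$. The *words* of an assignment $x\in L(g)$ are $x[I]$ for a tree gate, and $x[I]$ and $x[J]$ for a context gate.

> **Algorithm 1: The procedure $\mathsf{Sketch}(G,n,K)$**
>
> 1. Let $\mathcal S$ list the letters and the empty word, and compute $\mathsf{Tab}(\mathcal S,\mathcal S)$.
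> 2. For $r=0,\ldots,2\lceil\log n\rceil$, perform the following round, treating all gates $g$ of rank $r$ in parallel.
>    - (a) Compute $\mathsf{Tab}(\mathcal S^4,\mathcal S^4)$.
>    - (b) If $g$ is a leaf, set $\mu_g(x)=1$ for all $x\in L(g)$.
>    - (c) Otherwise, consider every split $\sigma$ of $g$ and every choice of assignments $x_h$ in the support of $\omega_h$, for $h\in\sigma$. Let $x$ be their union. If $\sigma$ is the canonical split of $x$, set $\mu_g(x)=\prod_{h\in\sigma}\omega_h(x_h)$. All other values of $\mu_g$ are zero.
>    - (d) Set $\omega_g=\mathsf{Compress}_K(\mu_g)$, using fresh random bits for each gate.
>    - (e) Add the words of the surviving assignments to $\mathcal S$, and restrict the table to the new list.
> 3. Return $\omega_{(S,[n])}$.

The words of each candidate in step (c) are concatenations of at most four stored words. Its canonical split can therefore be found by table lookups.

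The same samples are reused by many gates, so the weights are correlated. The next lemma bounds the total effect of these correlations.

**Lemma 4.5.** *Let $0<\eta\le1$ and $K\ge48n/\eta$. For every processed gate $g$ and every $x\in L(g)$,*
$$\mathbb E[\omega_g(x)]=1\qquad\text{and}\qquad \mathbb E[\omega_g(x)\,Z(\omega_g)]\le(1+\eta)\,|L(g)|.$$

Summing over $x$ shows that the total weight at the root is an unbiased estimate of $|L_n(G)|$ with relative variance at most $\eta$. Since the bound holds separately for each $x$, it also shows that a stored word chosen in proportion to its weight is almost uniform. Appendix F derives Theorem 3.3 in this way.

## 5 Parallel Approximation

### 5.1 The Complexity Class SpanTL

An *alternating Turing machine with output* [11] has, besides its input and working tapes, a write-only labeling tape. Some states, including the initial one, are *labeling*, and the labeling tape is erased when the machine leaves such a state.

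A *computation* is a finite tree of configurations rooted at the initial one. An existential configuration has one of its successors as its child, and a universal configuration has all of them. The leaves are accepting or rejecting.

The *output* of a computation keeps only the labeling configurations. Each is labeled with the content of its labeling tape and attached to its nearest labeling ancestor. The output is *valid* if all leaves of the computation accept, and $\mathsf{span}_M(w)$ is the number of distinct valid outputs of $M$ on $w$. We regard outputs as ordered trees, with the left-to-right order induced by a fixed order on the transitions. The reduction to tree automata in [11] also orders outputs by ordering successors.

The class $\mathsf{SpanTL}$ consists of the functions $\mathsf{span}_M$ for machines with three properties.

- **(W1)** Every computation has polynomial size.
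- **(W2)** The working and labeling tapes use logarithmic space.
- **(W3)** A path without labeling configurations contains a bounded number of universal configurations.

**Theorem 5.1.** *Let $M$ satisfy* (W1) *and* (W2)*, with outputs counted as ordered trees. There is a parallel algorithm that computes an $\epsilon$-approximation of $\mathsf{span}_M(w)$ in time $O(\log(|w|/\epsilon))$, with work polynomial in $|w|$ and $1/\epsilon$. Within the same bounds, one can draw an $\epsilon$-sample from the valid outputs, provided that there is one. In particular, this holds for every function in $\mathsf{SpanTL}$.*

The proof writes an output as a bracketed word and uses the configurations as nonterminals. In the sequential setting, this translation already makes (W3) unnecessary by [24]; see also [20]. The additional point here is that the grammar can be put into Chomsky normal form in logarithmic time.

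### 5.2 Operational Repairs

The machine of [11] describes a repair block by block, so its outputs grow with the database. Theorem 5.1 would thus give time logarithmic in the whole input. To remove the database from the bound, we describe a repair by one letter per atom.

Let $Q\in\mathsf{SJF}$ have $q$ atoms, and let $D_i$ be the relation of $D$ used by the $i$-th atom. For each $i$, draw $m$ independent uniform operational repairs $D_i^1,\ldots,D_i^m$ of $D_i$. A word $a\in[m]^q$ *names* the database $D_1^{a_1}\cup\cdots\cup D_q^{a_q}$, and it is *accepted* if $\bar c$ is an answer to $Q$ on that database. Let $U$ be the fraction of the $m^q$ words that are accepted. This is a multi-sample U-statistic, in the tradition of Hoeffding [21].

**Lemma 5.2.** *Let $P=\mathsf{RF}(D,\Sigma,Q,\bar c)$. Then*
$$\mathbb E[U]=P\qquad\text{and}\qquad \mathbb E[U^2]\le P^2\left(1+\frac{|D|+1}{m}\right)^q.$$

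Hence polynomially many repairs of each relation suffice, even when $P$ is exponentially small. A decomposition of $Q$ of bounded width yields a grammar of polynomial size for the accepted words. These words have length $q$, and the time in Theorem 3.3 does not depend on the size of the grammar. This gives Theorem 3.2, as shown in Appendix I.

## 6 Concluding Remark

Approximate counting and sampling for $\mathsf{SpanTL}$ obey the same logarithmic parallel time bound as its decision problems. With bounded fan-in, our circuits have depth $O(\log^2(|w|/\epsilon))$. These approximation problems are therefore not $\mathrm P$-hard under logspace reductions, unless every problem in $\mathrm P$ has bounded-error randomized $\mathsf{NC}^2$ circuits.

Our algorithms are randomized, and their work is a polynomial of large degree. It remains open whether they can be derandomized or made work-efficient. We also do not know whether approximating $\mathsf{SpanTL}$ reduces to $\mathsf{LOGCFL}$ itself under randomized reductions.

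---

## A Proof of Theorem 3.1

Given bits $b_1,\ldots,b_q$, let $\Sigma=\emptyset$, and let $D$ consist of the facts $R_i(c,c\oplus b_i)$ for $i\in[q]$ and $c\in\{0,1\}$. The Boolean query
$$R_1(0,x_1),\ R_2(x_1,x_2),\ \ldots,\ R_q(x_{q-1},1)$$
belongs to $\mathsf{SJF}\cap\mathsf{GHW}_1$. Its relative frequency is $b_1\oplus\cdots\oplus b_q$. The instance has size $O(q\log q)$ and is built in constant depth.

Testing whether a $1/2$-approximation is zero computes parity with error probability at most $1/4$. A bounded-error circuit can be made deterministic with a polynomial increase in size and a constant increase in depth [2]. A circuit of depth $d$ for parity has size $2^{\Omega(q^{1/(d-1)})}$ [19]. Polynomial size thus requires depth $\Omega(\log q/\log\log q)$. ∎

The same argument applies to the other two problems. Parity is a function in $\mathsf{SpanTL}$. For grammars, take the start symbol $A_{1,0}$ and the rules $T\to a$ and $A_{i,c}\to TA_{i+1,c\oplus b_i}$ for $i<n$. Add $A_{n,c}\to a$ whenever $c\oplus b_n=1$. Then $|L_n(G)|$ is the parity of $b_1,\ldots,b_n$.

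## B Proof of Lemma 4.2

Composing the derivations of the members of a split $\sigma$ with its rule $C\to XY$ shows that $L(\sigma)\subseteq L(g)$. Conversely, let $x\in L(g)$, fix a parse tree for it, and let $s$ be the size of the scope.

**Tree gates.** Here $s\ge2$. Choose a lowest node whose yield has more than $s/2$ letters. It applies a rule $C\to XY$, and each child yields at most $s/2$ letters. Fewer than $s/2$ letters lie outside the node. This gives a split containing $x$.

**Context gates.** Follow the path from the root to the leaf $B$. Each step applies a rule $C\to XY$, and the child off the path has a nonempty yield. Choose the first step at which the total length of these yields exceeds $s/2$. The earlier steps contribute at most $s/2$ letters, and so do the later ones. The earlier steps, the child off the path, and the later steps give a split containing $x$.

In both cases, a context without letters has no derivation steps, so its two nonterminals are equal, as required.

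A member with scope of size at most $s/2$ has rank at most $2\lceil\log s\rceil-1$. The only other possible member is the tree gate in a split of a context gate, which has rank at most $2\lceil\log s\rceil$. Hence ranks decrease. Finally, a split is determined by its form, a rule and three cut points, so there are polynomially many splits. ∎

## C Proof of Lemma 4.3

We may assume that $x$ and $y$ are in the support. If $t$ is zero or a power of two, then
$$\Pr(\pi_x>t)=\frac{\mu(x)}{\max\{\mu(x),2t\}}.\tag{1}$$
Moreover, $\Pr(\pi_x\ge s)\le\mu(x)/s$ for every real $s>0$.

**One element.** Condition on the buckets and on all priorities except $\pi_x$. Let $t$ be the second largest priority among the other elements of the bucket of $x$, or $0$ if there are fewer than two of them.

If $\pi_x>t$, the threshold is $t$, and $\omega(x)=\max\{\mu(x),2t\}$. If $\pi_x\le t$, three elements have priority at least $\pi_x$, and $\omega(x)=0$. By (1), the conditional mean of $\omega(x)$ is $\mu(x)$. Its conditional second moment is
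$$\mu(x)\max\{\mu(x),2t\}\le\mu(x)^2+2\mu(x)t.$$

Now condition only on the buckets, and let $z$ be the total weight of the other elements of the bucket of $x$. A union bound over pairs gives $\Pr(t\ge s)\le z^2/(2s^2)$. The conditional mean of $t$ is therefore at most
$$\int_0^\infty\min\{1,z^2/(2s^2)\}\,ds=\sqrt2\,z.$$
Since $\mathbb E[z]\le Z(\mu)/K$ and $2\sqrt2<3$, the bound on the second moment follows.

**Two elements.** Condition on the buckets. If $x$ and $y$ are in different buckets, their new weights are independent and have means $\mu(x)$ and $\mu(y)$.

Otherwise, condition also on the remaining priorities. Let $t$ be the largest of them in the common bucket, or $0$ if there is none. Both $x$ and $y$ survive exactly when $\pi_x>t$ and $\pi_y>t$, and the threshold is then $t$. These two events are independent. By (1), the conditional mean of $\omega(x)\omega(y)$ is $\mu(x)\mu(y)$. ∎

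## D Proof of Lemma 4.4

For words $y',z$ and a letter $a$, looking at the parent of that letter in a parse tree gives
$$X\Rightarrow^*y'az\quad\text{iff}\quad X\Rightarrow^*y'Bz\ \text{ for some rule } B\to a.\tag{2}$$
Thus the given table decides $X\Rightarrow^*yz$ whenever $y$ is nonempty and $y,z$ are factors of words of $\mathcal S$. Taking $z$ empty proves item 1, since no nonterminal derives the empty word.

For item 2, we claim that $A\Rightarrow^*u_1u_2Bv$ holds iff there is a factorization $v=v_2v_1$ for which one of the following holds.

- **(i)** For some $C$, we have $A\Rightarrow^*u_1Cv_1$ and $C\Rightarrow^*u_2Bv_2$.
- **(ii)** For some rule $C\to XY$ and factorizations $u_1=u_1'y$ and $u_2=zu_2'$, with $y,z$ nonempty,
$$A\Rightarrow^*u_1'Cv_1,\qquad X\Rightarrow^*yz,\qquad Y\Rightarrow^*u_2'Bv_2.$$

Either condition gives the required derivation by composition. Conversely, take a parse tree and the path from its root to the leaf $B$. The subtrees hanging to the left of this path yield $u_1u_2$, in order. If the boundary between $u_1$ and $u_2$ lies strictly inside the yield of one of them, the step that creates this subtree gives (ii). Otherwise, there is a node on the path such that the left subtrees created above it yield exactly $u_1$. This node gives (i).

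Every factor of a word of $\mathcal S^2$ has the form $u_1u_2$, where $u_1,u_2$ are factors of words of $\mathcal S$ with known addresses. By (2), conditions (i) and (ii) use only entries of the given table. They quantify over a constant number of nonterminals and cut points. We therefore obtain $\mathsf{Tab}(\mathcal S^2,\mathcal S)$ in constant time and polynomial work.

Now apply the mirror image of the claim to $A\Rightarrow^*uBv_1v_2$. It refers to entries of $\mathsf{Tab}(\mathcal S^2,\mathcal S)$, and to tests $Y\Rightarrow^*yz$ with $y$ a nonempty suffix of $v_1$ and $z$ a prefix of $v_2$. The latter are decided by (2). A second constant-time step thus gives $\mathsf{Tab}(\mathcal S^2,\mathcal S^2)$. ∎

## E Proof of Lemma 4.5

**Independence.** The weighted set $\mu_g$ depends only on the random bits of gates of smaller rank whose scopes are contained in the scope of $g$. The weighted set $\omega_g$ depends, in addition, on the random bits of $g$. Since scopes are nonempty, gates with disjoint scopes depend on disjoint sets of random bits.

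In particular, the factors of the product in step (c) are independent. Induction on the rank and Lemma 4.3 give
$$\mathbb E[\omega_g(x)]=\mathbb E[\mu_g(x)]=1\qquad\text{for all }x\in L(g).$$

**Canonical Trees.** A *piece* is a pair $(g,x)$ with $x\in L(g)$. If $g$ is a leaf, the piece has no children. Otherwise, its children are the pieces $(h,x_h)$, where $h$ ranges over the canonical split of $x$, and $x_h$ is the restriction of $x$ to the scope of $h$. Let $T(g,x)$ consist of $(g,x)$ and its descendants. We need two properties of this tree.

First, $|T(g,x)|\le4n$. It has at most $n$ leaves. Every other piece at a tree gate has at least two children, so fewer than $2n$ pieces are at tree gates. Every piece at a context gate has a child at a tree gate, so fewer than $2n$ pieces are at context gates.

Second, call a set of pieces a *frontier* if their scopes are pairwise disjoint. For every frontier $\mathcal A$,
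$$|\{y\in L(g)\mid\mathcal A\subseteq T(g,y)\}|\cdot\prod_{(h,z)\in\mathcal A}|L(h)|\ \le\ |L(g)|.\tag{3}$$
Indeed, take such a $y$ and, for each $(h,z)\in\mathcal A$, replace its part $z$ by an arbitrary element of $L(h)$. The result lies in $L(g)$, by applying Lemma 4.2 upwards along $T(g,y)$. The replacements can be read off the result, and $y$ is recovered by putting back the fixed parts $z$. This map is thus injective, which proves (3).

**Correlations.** Call a gate $h$ *tame* if $\mathbb E[\mu_h(z)Z(\mu_h)]\le2|L(h)|$ for all $z\in L(h)$. For a frontier $\mathcal X$, put
$$W(\mathcal X)=\prod_{(h,z)\in\mathcal X}\omega_h(z),\qquad T(\mathcal X)=\bigcup_{(h,z)\in\mathcal X}T(h,z).$$
For a set $\mathcal T$ of pieces, put
$$\Phi(\mathcal T)=\sum_{\substack{\mathcal A\subseteq\mathcal T\\ \mathcal A\text{ a frontier}}}\ \prod_{(h,z)\in\mathcal A}\frac{6|L(h)|}{K}.$$
The empty frontier contributes $1$, and $\Phi$ is monotone under inclusion.

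**Claim.** *Let $\mathcal X$ and $\mathcal Y$ be frontiers such that every gate occurring in $T(\mathcal X)\cap T(\mathcal Y)$ is tame. Then*
$$\mathbb E[W(\mathcal X)W(\mathcal Y)]\le\Phi\big(T(\mathcal X)\cap T(\mathcal Y)\big).$$

*Proof.* We use induction on $|T(\mathcal X)|+|T(\mathcal Y)|$. If both frontiers are empty, both sides are $1$.

Otherwise, let $h$ be a gate of maximum rank occurring in $\mathcal X\cup\mathcal Y$. Each frontier has at most one piece at $h$. No other factor of $W(\mathcal X)W(\mathcal Y)$ depends on the random bits of $h$. Obtain frontiers $\mathcal X'$ and $\mathcal Y'$ by replacing the pieces at $h$ with their children. This replaces each factor $\omega_h(z)$ by $\mu_h(z)$.

Suppose that the two frontiers do not share a piece at $h$. Averaging over the random bits of $h$, the first two identities of Lemma 4.3 give
$$\mathbb E[W(\mathcal X)W(\mathcal Y)]=\mathbb E[W(\mathcal X')W(\mathcal Y')],$$
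and the induction hypothesis applies.

Suppose instead that they share a piece $(h,z)$. Let $\mathcal X^\circ$ and $\mathcal Y^\circ$ be obtained by deleting it. The inequality of Lemma 4.3 gives
$$\mathbb E[W(\mathcal X)W(\mathcal Y)]\le\mathbb E[W(\mathcal X')W(\mathcal Y')]+\frac3K\,\mathbb E\big[\mu_h(z)Z(\mu_h)\,W(\mathcal X^\circ)W(\mathcal Y^\circ)\big].$$
All scopes in $\mathcal X^\circ\cup\mathcal Y^\circ$ are disjoint from the scope of $h$. Hence $\mu_h(z)Z(\mu_h)$ is independent of $W(\mathcal X^\circ)W(\mathcal Y^\circ)$. By tameness of $h$ and the induction hypothesis, the right-hand side is at most
$$\Phi\big(T(\mathcal X')\cap T(\mathcal Y')\big)+\frac{6|L(h)|}{K}\,\Phi\big(T(\mathcal X^\circ)\cap T(\mathcal Y^\circ)\big).$$
The first summand is at most the contribution to $\Phi(T(\mathcal X)\cap T(\mathcal Y))$ of the frontiers that omit $(h,z)$. The second is at most the contribution of those that contain it. ∎

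**Completing the Proof.** We show by induction on the rank that each gate $g$ is tame and satisfies the lemma. Fix $x\in L(g)$. Exchanging the sums over $y$ and $\mathcal A$, and applying (3), gives
$$\sum_{y\in L(g)}\Phi\big(T(g,x)\cap T(g,y)\big)\le|L(g)|\sum_{\mathcal A\subseteq T(g,x)}\left(\frac6K\right)^{|\mathcal A|}\le|L(g)|\left(1+\frac6K\right)^{4n}\le(1+\eta)|L(g)|.\tag{4}$$
The last step uses $24n/K\le\eta/2$ and $e^{\eta/2}\le1+\eta$.

Apply the claim to the children of $(g,x)$ and the children of $(g,y)$. All gates involved have smaller rank than $g$, so they are tame. We obtain
$$\mathbb E[\mu_g(x)\mu_g(y)]\le\Phi\big(T(g,x)\cap T(g,y)\big).$$
Summing over $y$ and using (4) shows that $g$ is tame. We may now apply the claim to $\{(g,x)\}$ and $\{(g,y)\}$. Summing over $y$ once more gives $\mathbb E[\omega_g(x)Z(\omega_g)]\le(1+\eta)|L(g)|$. ∎

## F Proof of Theorem 3.3

Let $\eta=\epsilon^2/100$, and let $K$ be the least power of two that is at least $48n/\eta$. Let $\omega=\mathsf{Sketch}(G,n,K)$, $Z=Z(\omega)$, and $L=L_n(G)$. If $L$ is empty, then $Z=0$ always. Assume that it is not.

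**Counting.** Lemma 4.5 gives $\mathbb E[Z]=|L|$ and $\mathrm{Var}(Z)\le\eta|L|^2$. By Chebyshev's inequality, $Z$ has relative error at most $\epsilon/2$ with probability at least $0.96$.

**Sampling.** Output $x$ with probability $\omega(x)/Z$, and fail if $Z=0$. Read $0/0$ as $0$. For $x\in L$, the Cauchy–Schwarz inequality gives
$$1=\mathbb E[\omega(x)]^2\le\mathbb E[\omega(x)/Z]\cdot\mathbb E[\omega(x)Z].$$
By Lemma 4.5, each $x\in L$ is therefore output with probability at least $1/((1+\eta)|L|)$. The total variation distance from uniform is at most $\eta$.

**The Rounds.** Each gate has $2K$ slots. A slot holds a flag saying whether it is used, an assignment, and the exponent of its weight. The list $\mathcal S$ has two positions per slot, besides the letters and the empty word. Its length is thus bounded by one polynomial throughout. The initial table concerns derivations with at most two binary steps, so it takes constant time.

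Step (a) is two applications of Lemma 4.4. In step (c), the circuit has a position for each potential split and each tuple of slots of its members. A position is active if its rule belongs to $G$ and its slots are used. The words of its candidate lie in $\mathcal S^4$, at known addresses. Membership of the candidate in any split takes at most three tests, each given by the table or by item 1 of Lemma 4.4. So we can test in constant time that no earlier split contains it. The candidates that pass are distinct, because the stored assignments of each gate are distinct.

Multiplying weights amounts to adding at most three exponents. In step (d), the threshold of a bucket is the largest priority $\pi_x$ in it for which two other elements of the bucket have priority at least $\pi_x$. Finding it, and moving the survivors to the two slots of the bucket, takes constant time. Step (e) copies addressed entries. There are $O(\log n)$ rounds, each with constant time and polynomial work.

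**Finite Precision.** Let $R$ be the total number of candidate positions, including those of step (b). Generate each $\gamma_x$ as the number of leading zeros among $\ell=\lceil\log(100R/\epsilon)\rceil$ random bits. This agrees with the ideal procedure except with probability at most $\epsilon/100$. A round at most triples the largest exponent and then adds at most $\ell+1$. All exponents therefore remain polynomially bounded.

Finally, let $b=\lceil\log(20K/\epsilon)\rceil$. At the root, discard the weights that are smaller than $2^{-b}$ times the largest weight. This removes at most an $\epsilon/10$ fraction of $Z$. Up to a common power of two, the remaining weights are at most $2K$ integers of at most $b+1$ bits. Their sum and prefix sums take time $O(\log K)=O(\log(n/\epsilon))$. The resulting estimate has relative error at most $\epsilon$ with probability at least $9/10$.

To sample, draw $\lceil\log(10/\epsilon)\rceil$ nonnegative integers uniformly below the least power of two that is at least the integer sum. Use the first one that is smaller than the sum to select a slot through the prefix sums. This fails with probability at most $\epsilon/10$. The total variation distance from uniform is at most $\eta+\epsilon/100+\epsilon/10+\epsilon/10<\epsilon$. ∎

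## G Proof of Theorem 5.1

Let $p=p(|w|)$ be a polynomial bound on the size of the computations. By (W2), there are polynomially many configurations and labels. We treat each label as one letter.

Encode an ordered tree with root label $z$ by writing $z$, then the encodings of the subtrees of the root, and then a closing symbol $\rangle$. This encoding is injective, and an output has an encoding of length at most $2p$.

**The Grammar.** Introduce a nonterminal $X_C$ for each configuration $C$ within the space bound. Its rule bodies are as follows.

- If $C$ accepts, the only body is empty.
- If $C$ is existential, there is a body $X_{C'}$ for each successor $C'$.
- If $C$ is universal with successors $C_1,\ldots,C_r$, in order, and $r\ge1$, the only body is $X_{C_1}\cdots X_{C_r}$.

There are no other bodies, and bodies that mention a configuration outside the space bound are omitted. If $C$ is labeling with label $z$, replace each of its bodies $\beta$ by $z\,\beta\,\rangle$.

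Let $C_0$ be the initial configuration. The parse trees from $X_{C_0}$ correspond to the accepting computations, and their yields encode the outputs. Add a fresh letter $\#$ and the rules $S\to X_{C_0}Y$, $Y\to\#Y$ and $Y\to\#$. The generated words of length $n=2p+1$ are then in bijection with the valid outputs. This grammar is computable in logarithmic space.

**The Normal Form.** Bodies have bounded length. Using fresh nonterminals, make each body empty, a letter, or one or two nonterminals. Parse trees grow by a constant factor. Hence, for some constant $c$, every subtree with empty yield in a parse tree from $S$ has at most $cp$ nodes.

Let $E$ be the set of nonterminals that derive the empty word by a parse tree with at most $cp$ nodes. Membership in $E$ is in $\mathsf{LOGCFL}$. An alternating machine guesses a rule, divides the remaining budget of nodes among the children, and verifies the children universally. It uses logarithmic space and a computation tree of polynomial size.

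For each rule $A\to BC$, add $A\to B$ if $C\in E$, and add $A\to C$ if $B\in E$. Then delete the rules with empty body. The new rules are sound, and they account for every subtree with empty yield in a parse tree from $S$. So the language is unchanged. Finally, eliminate the rules of the form $A\to B$ by computing their transitive closure.

These steps take time $O(\log|w|)$ and polynomial work. Theorem 3.3 now gives the approximation and the sample, the latter in its bracketed encoding. ∎

## H Proof of Lemma 5.2

Since $Q$ is self-join-free, the relations $D_1,\ldots,D_q$ have distinct names and are repaired independently. Each fixed word names a uniform operational repair of their union. Hence $\mathbb E[U]=P$.

Every fact belongs to a uniform repair of its relation with probability at least $p=1/(|D|+1)$. Fix words $a,b\in[m]^q$, and let $I$ be the set of positions where they agree. Let $F$ be the event that $\bar c$ is an answer to $Q$ on
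$$\bigcup_{i\in I}D_i\ \cup\ \bigcup_{i\notin I}D_i^{b_i}.$$
If $b$ is accepted, then $F$ holds. Moreover, $F$ is independent of the repairs named by $a$. Therefore,
$$\Pr(a\text{ and }b\text{ are accepted})\le P\cdot\Pr(F).$$

Condition on repairs $D_i^{b_i}$, for $i\notin I$, that make $F$ true, and fix a homomorphism witnessing this. It uses exactly one fact of each $D_i$ with $i\in I$. All these facts belong to the respective repairs $D_i^{b_i}$ with probability at least $p^{|I|}$, and $b$ is then accepted. Hence $P\ge p^{|I|}\Pr(F)$.

At most an $m^{-|I|}$ fraction of the pairs $(a,b)$ agree exactly on $I$. It follows that
$$\mathbb E[U^2]\le\sum_{I\subseteq[q]}m^{-|I|}\,p^{-|I|}\,P^2=P^2\left(1+\frac1{mp}\right)^q.$$
∎

## I Proof of Theorem 3.2

**The Decomposition.** Generalized hypertreewidth at most $k$ implies hypertree width at most $3k+1$ [1]. For fixed width, a hypertree decomposition can be computed in logarithmic space with a $\mathsf{LOGCFL}$ oracle [17]. We apply this to the hypergraph of the non-answer variables of $Q$.

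Root the decomposition. For each atom $\alpha$, attach a new leaf to a node whose bag contains the non-answer variables of $\alpha$. The new leaf has these variables as its bag and $\{\alpha\}$ as its cover. Delete the old nodes with no new leaf below them, make the tree binary by copying nodes, and bypass the nodes with one child. These logspace operations preserve the connectedness condition.

We obtain a full binary tree whose $q$ leaves correspond to the atoms, with covers of size at most $3k+1$. Number the atoms from left to right. This stage involves only $Q$ and takes time $O(\log\|Q\|)$.

**The Random Repairs.** Let $m$ be the least power of two that is at least $200q(|D|+1)/\epsilon^2$. To draw a repair of a relation, give each fact an independent random number. Give each non-singleton block one further number, stored at its first row, for the option of keeping nothing. In each block, choose the option with the largest number, breaking ties in a fixed order.

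All $qm$ repairs are drawn in constant time. With logarithmically many bits per number, ties occur with probability at most $\epsilon/100$. Conditioned on there being no ties within blocks, the repairs are independent and uniform.

**The Grammar.** Substitute $\bar c$ for the answer variables. A nonterminal is a pair $(t,\theta)$, where $t$ is a node and $\theta$ is a homomorphism from the cover of $t$ to $D$. We represent $\theta$ by at most $3k+1$ facts, so there are polynomially many nonterminals. The rules are as follows.

- If $t$ has children $t_1,t_2$, there is a rule $(t,\theta)\to(t_1,\theta_1)(t_2,\theta_2)$ whenever, for $j=1,2$, the mappings $\theta$ and $\theta_j$ agree on the variables common to the bags of $t$ and $t_j$.
- If $t$ is the leaf of the $i$-th atom $\alpha_i$, there is a rule $(t,\theta)\to a$ for each $a\in[m]$ with $\theta(\alpha_i)\in D_i^a$.
- The start symbol has all the rule bodies of the nonterminals at the root.

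The grammar is in Chomsky normal form and is computed in constant time. By the connectedness condition, the mappings at the leaves of a parse tree combine into a homomorphism from $Q$ to the database named by its yield. Conversely, restricting such a homomorphism to the covers gives a parse tree. The grammar therefore generates exactly the accepted words.

**Counting.** Apply Theorem 3.3 with length $q$ and accuracy $\epsilon/3$, and divide the result by the power of two $m^q$. This takes time $O(\log(q/\epsilon))$. If $P=0$, the result is always zero. Otherwise, Lemma 5.2 gives
$$\mathrm{Var}(U)\le\big(e^{\epsilon^2/200}-1\big)P^2\le\epsilon^2P^2/100.$$
Thus $|U-P|\le\epsilon P/3$, except with probability at most $9/100$. By Appendix F, the estimate of $U$ fails with probability at most $1/10$. Including ties, the total failure probability is below $1/4$. Outside these events, the relative error is at most $(1+\epsilon/3)^2-1\le\epsilon$.

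**Sampling.** Assume that $P>0$. Draw an $(\epsilon/3)$-sample from the accepted words. Return the database that it names, together with independent uniform repairs of the relations that do not occur in $Q$. Fail if no word is obtained.

Let $\nu$ be the uniform distribution on the operational repairs of $D_1\cup\cdots\cup D_q$. For such a repair $D'$ that entails $\bar c$, let $U_{D'}$ be the fraction of words that name it. Then $\mathbb E[U_{D'}]=\nu(D')$ and $\sum_{D'}U_{D'}=U$.

An exactly uniform accepted word names $D'$ with probability $\mathbb E[U_{D'}/U]$, where $0/0=0$. The target probability is $\nu(D')/P$. Counting the failure when $U=0$, the $\ell_1$ distance between the two distributions is at most
$$\Pr(U=0)+\mathbb E\left[\mathbf 1_{U>0}\sum_{D'}U_{D'}\left|\frac1U-\frac1P\right|\right]=\mathbb E\left|1-\frac UP\right|\le\frac{\epsilon}{10}.$$
Adding the error $\epsilon/3$ of the word sampler and the probability of ties leaves the total variation distance below $\epsilon$. ∎

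## References

1. I. Adler, G. Gottlob, and M. Grohe. Hypertree width and related hypergraph invariants. *European Journal of Combinatorics*, 2007.
2. M. Ajtai and M. Ben-Or. A theorem on probabilistic constant depth computations. *STOC*, 1984.
3. C. Àlvarez and B. Jenner. A very hard log-space counting class. *Theoretical Computer Science*, 1993.
4. N. Anari, R. Gao, and A. Rubinstein. Parallel sampling via counting. *STOC*, 2024.
5. M. Arenas, L. Bertossi, and J. Chomicki. Consistent query answers in inconsistent databases. *PODS*, 1999.
6. M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. #NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. *Journal of the ACM*, 2021.
7. M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. When is approximate counting for conjunctive queries tractable? *STOC*, 2021.
8. T. van Bremen and K. S. Meel. Probabilistic query evaluation: The combined FPRAS landscape. *PODS*, 2023.
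9. M. Calautti, L. Libkin, and A. Pieris. An operational approach to consistent query answering. *PODS*, 2018.
10. M. Calautti, E. Livshits, A. Pieris, and M. Schneider. Uniform operational consistent query answering. *PODS*, 2022.
11. M. Calautti, E. Livshits, A. Pieris, and M. Schneider. Combined approximations for uniform operational consistent query answering. *Proceedings of the ACM on Management of Data*, 2024. arXiv:2508.15814.
12. K. Cheng, S. Huang, and R. Wu. High precision multiplicative-error approximation of #SAC¹ functions in logspace uniform AC¹. arXiv:2610.25623, 2026.
13. N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 2007.
14. P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *Journal of Computer and System Sciences*, 1985.
15. W. Gelade, M. Marquardt, and T. Schwentick. The dynamic complexity of formal languages. *ACM Transactions on Computational Logic*, 2012.
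16. V. Gore, M. Jerrum, S. Kannan, Z. Sweedyk, and S. Mahaney. A quasi-polynomial-time algorithm for sampling words from a context-free language. *Information and Computation*, 1997.
17. G. Gottlob, N. Leone, and F. Scarcello. Hypertree decompositions and tractable queries. *Journal of Computer and System Sciences*, 2002.
18. D. G. Harris, V. Kolmogorov, H. Liu, Y. Yin, and Y. Zhang. Near-optimal parallel approximate counting via sampling. arXiv:2604.01263, 2026.
19. J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
20. M. Hecher and M. Lanzinger. From alternation to FPRAS: Toward a complexity classification of approximate counting. Preprint, 2025.
21. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.
22. M. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 1986.
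23. R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 1989.
24. K. S. Meel and A. de Colnet. #CFG and #DNNF admit FPRAS. arXiv:2406.18224, 2024.
25. W. L. Ruzzo. Tree-size bounded alternation. *Journal of Computer and System Sciences*, 1980.
26. L. Stockmeyer and U. Vishkin. Simulation of parallel random access machines by circuits. *SIAM Journal on Computing*, 1984.
27. L. G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 1983.
28. H. Venkateswaran. Properties that characterize LOGCFL. *Journal of Computer and System Sciences*, 1991.
29. *A simple unbiased estimator for #CFG and #DNNF.* arXiv:2612.23540, 2026.
30. *Towards a faster FPRAS for #CFG.* arXiv:2612.27744, 2026.
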